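# A threshold for the existence of best low-rank approximations of random symmetric tensors of high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor need not have a best approximation of given rank. We determine how likely this failure is for a Gaussian symmetric tensor of order $d$ on $\mathbb R^{m+1}$, approximated by sums of $r$ real symmetric rank-one tensors, when $m\ge1$ is fixed and $d\to\infty$. For every fixed $\varepsilon>0$, uniformly in $r\le d^{m/2-\varepsilon}$, a best approximation exists with probability $\exp(-c_m r^2d^{-m/2}\sqrt{\log d})+o(1)$, where $c_m$ is explicit. Failure therefore sets in at about the fourth root of the generic rank. For $r=d^{\alpha m/2+o(1)}$ with $0\le\alpha<1/2$, we also find the limit of the condition number of the best approximation. It is finite exactly when $\alpha<1/3$, and its blow-up is caused by curvature alone. The main tool is a localization inequality for spans of rank-one tensors, valid however close these tensors are to being linearly dependent.

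## 1. Introduction

Low-rank tensor approximation is a standard Riemannian approximation problem. In its symmetric version, the input is a real symmetric tensor $A\in S^d(\mathbb R^{m+1})$, and the task is

$$\min_{\lambda_i\in\mathbb R,\ \|x_i\|=1}\ \frac12\Big\|A-\sum_{i=1}^r\lambda_i\,x_i^{\otimes d}\Big\|^2 \tag{LRA}$$

in the Frobenius norm. We call the points $x_i\in\mathbb{RP}^m$ *nodes*, and a solution a *best rank-$r$ approximation*. We study whether a random input has a solution, and how sensitive that solution is.

### 1.1. Ill-posedness

For $d\ge3$, the set of sums in (LRA) is in general not closed [10, 13]. Two nodes can collide while their weights diverge, so that the two terms converge to a tangent vector of the manifold of rank-one tensors. Collisions of many nodes have far more complicated limits.

De Silva and Lim [13] showed that best approximations of real tensors can fail to exist on a set of positive measure. This leaves open whether the failure is rare or typical for large tensors, and how the answer depends on the rank.

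### 1.2. The condition number

Suppose that $S=\sum S_i$ is a solution with rank-one terms $S_i$, and let $\eta=A-S$. Let $\Phi$ be the map that adds $r$ rank-one tensors. If $\Phi$ is an immersion at $(S_1,\dots,S_r)$, it locally parametrizes a manifold with Weingarten map $W_\eta$. Breiding and Vannieuwenhoven [8] proved that the condition number of $(S_1,\dots,S_r)$ as a function of $A$ is

$$\kappa=\|(\mathrm D\Phi)^{-1}H_\eta^{-1}\|,\qquad H_\eta=\mathbf 1-W_\eta. \tag{1.1}$$

The first factor measures the sensitivity of exact decomposition. The second accounts for curvature.

### 1.3. Random symmetric tensors

We make the following assumption throughout.

**Assumption 1.** The integer $m\ge1$ is fixed and $d\to\infty$. The input $A$ is standard Gaussian in $S^d(\mathbb R^{m+1})$ for the Frobenius inner product.

Equivalently, $A$ is a Kostlan polynomial. The space of inputs has dimension $N=\binom{d+m}{m}$, and the generic complex rank is asymptotic to $N/(m+1)\asymp d^m$ [2].

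### 1.4. Related work

Over the complex numbers, best approximations exist almost always [17]. Over the reals, Evert and De Lathauwer [14] give neighborhoods of low-rank tensors in which they exist. Seigal and Sturmfels [18] describe the boundary of the real rank-two locus. Stegeman [19] analyzes degeneracy for $n\times n\times2$ tensors at the generic complex rank $n$, and the rank probabilities for that format are known [6]. For rank one, where existence is automatic, random tensors are studied in [3, 5, 9, 11]. We know of no earlier threshold in the rank for existence.

Our tools have precedents. The use of Hörmander's estimate [15] with singular weights to impose vanishing goes back to Bombieri [7]. The description of a Gaussian field near a high maximum follows Lindgren [16]. The count of rare local events is a rigorous instance of Poisson clumping [1].

### 1.5. Main contributions

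Our main results are Theorems 5.2 and 6.1. The first states that, for fixed $\varepsilon>0$ and uniformly in $r\le d^{m/2-\varepsilon}$,

$$\mathbb P(\text{(LRA) has a solution})=\exp\Big(-c_m\,\frac{r^2\sqrt{\log d}}{d^{m/2}}\Big)+o(1).$$

The constant is given in (5.1); for example, $c_1\approx0.098$ and $c_2\approx0.43$. The second gives the limit of (1.1). For $r=d^{\alpha m/2+o(1)}$, there are three regimes:

| Range | Best approximation | Condition number |
|---|---|---|
| $0\le\alpha<1/3$ | exists with probability $\to1$ | $\to\big(1-\sqrt{2\alpha/(1-\alpha)}\big)^{-1}$ |
| $1/3\le\alpha<1/2$ | exists with probability $\to1$ | $\to\infty$ |
| $1/2<\alpha<1$ | exists with probability $\to0$ | undefined |

The limits of the condition number are in probability. In the first two regimes $\|(\mathrm D\Phi)^{-1}\|\to1$. Thus the curvature factor of [8] blows up well before solutions disappear, while exact decomposition remains perfectly conditioned.

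Informally, the threshold is a birthday phenomenon. There are about $d^{m/2}$ distinguishable nodes, and collisions begin at the square root of this number. The difficulty is that the optimizer chooses the nodes, and could exploit arbitrarily degenerate configurations. Proposition 3.1 controls all such configurations without classifying them.

We make no claim about ranks above $d^{m/2-\varepsilon}$, about nonsymmetric tensors, or about fixed order and growing dimension.

### 1.6. Outline

Section 2 fixes notation. Section 3 splits an arbitrary set of nodes into almost orthogonal clusters. Section 4 describes the places where one or two nodes approximate the input unusually well. The main theorems are stated in Sections 5 and 6. Proofs are collected in Appendix A.

## 2. Preliminaries

### 2.1. Conventions

Put $\ell=\log d$. Constants $c,C>0$ do not depend on $d$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. We write *w.h.p.* for "with probability tending to 1". We always work on the event $\|A\|^2\le2N$, which holds w.h.p.

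### 2.2. Tensors as functions

We identify a complex symmetric tensor $f$ with a form of degree $d$, evaluated at unit vectors. Then $f(z)=\langle f,\psi_z\rangle$ with $\psi_z=\bar z^{\otimes d}$, and $|f|$ is a function on $\mathbb{CP}^m$. All distances, balls, derivatives and volumes refer to the rescaled metric

$$\operatorname{dist}(z,w)=\sqrt d\,\arccos|\langle z,w\rangle|.$$

The symbol $B(z,t)$ denotes a ball in $\mathbb{CP}^m$. The volume of $\mathbb{RP}^m$ is

$$M=\tfrac12\,\omega_m d^{m/2},$$

where $\omega_k$ is the volume of the unit $k$-sphere and $\omega_0=2$.

Let $\mu$ be the invariant measure of mass $N$ on $\mathbb{CP}^m$. A ball of radius $t\le\sqrt d$ has measure $\asymp t^{2m}$, and

$$|\psi_z(w)|\le e^{-\operatorname{dist}(z,w)^2/2},\qquad \|f\|^2=\int|f|^2d\mu,\qquad |f(z)|^2\le C\int_{B(z,1)}|f|^2d\mu. \tag{2.1}$$

For a finite set $Z\subset\mathbb{RP}^m$, let $L_Z=\operatorname{span}\{\psi_x:x\in Z\}$, with orthogonal projection $P_Z$. The *gain* of $Z$ is

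$$\Gamma(Z)=\|P_ZA\|^2.$$

Problem (LRA) has a solution if and only if the supremum of $\Gamma$ over sets of $r$ nodes is attained.

### 2.3. Jets

For a real unit vector $x$ and $y\perp x$, expand

$$A(x+y/\sqrt d)=a_0+\langle a_1,y\rangle+\tfrac12a_2[y,y]+\tfrac16a_3[y,y,y]+\cdots.$$

The coefficients $a_j=a_j(x)$ are independent centered Gaussians, and $a_0,a_1$ are standard. For a unit vector $v$, the variances of $a_2[v,v]$ and $a_3[v,v,v]$ tend to $2$ and $6$. Given $a_1$, the vector $a_2a_1$ has covariance

$$K=(1-1/d)\big(|a_1|^2\mathbf 1+a_1a_1^T\big).$$

Covariant differentiation and Euler's identity give

$$\nabla a_0=a_1,\qquad \nabla a_1=a_2-a_0\mathbf 1,\qquad \nabla(a_2a_1)=-K+a_3[a_1,\cdot,\cdot]+a_2^2-a_0a_2. \tag{2.2}$$

Let $\mathrm T_x$ be the tangent space at $\psi_x$ to the cone of rank-one tensors. It consists of the tensors whose expansion at $x$ is affine. Hence

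$$g(x):=\|P_{\mathrm T_x}A\|^2=a_0^2+|a_1|^2,\qquad \nabla g=2a_2a_1.$$

If the expansion of $T$ at $x$ has degree at most 2, then

$$|T(z)|\le C\|T\|e^{-\operatorname{dist}(z,x)^2/4}. \tag{2.3}$$

### 2.4. Three tools

*Gaussian concentration* [4, Chapter 2]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

*The Kac–Rice formula* [4, Chapter 6]. Let $F(x,A)$ be a smooth section of a rank-$m$ bundle over $\mathbb{RP}^m$. Let $\phi(x,A)\ge0$ vanish outside an open set on which $A\mapsto F(x,A)$ is a submersion. The coarea formula gives

$$\mathbb E\sum_{x:F(x,A)=0}\phi(x,A)=\int_{\mathbb{RP}^m}\mathbb E\big[\phi\,|\det\nabla F|\,\delta_0(F)\big]\,dx. \tag{2.4}$$

*Hörmander's estimate with singular weights* [12, Chapter 5]. Let $\varphi\not\equiv-\infty$ be a function on $\mathbb{CP}^m$ such that $\varphi+\frac d2\log|z|^2$ is plurisubharmonic on $\mathbb C^{m+1}\setminus\{0\}$. Let $\zeta$ be a smooth $\bar\partial$-closed $(0,1)$-form with values in $\mathcal O(d)$. If the right side below is finite, then $\bar\partial\xi=\zeta$ has a solution with

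$$\int|\xi|^2e^{-\varphi}d\mu\le C\int|\zeta|^2e^{-\varphi}d\mu. \tag{2.5}$$

The constant is independent of $d$ and $\varphi$, because the curvature of the weighted bundle is at least a fixed multiple of the rescaled metric.

## 3. Localizing spans of rank-one tensors

A unit tensor in $L_Z$ may have arbitrarily large coefficients, and its mass may lie far from every node. Nevertheless, the whole space is controlled by a set of volume $O(|Z|)$ attached to the nodes.

**Proposition 3.1 (Localization).** *For large $d$, each $Z\subset\mathbb{RP}^m$ with $1\le|Z|\le d^{m/2}$ has a compact* hull *$V(Z)\subset\mathbb{CP}^m$ with the following properties.*

1. *The hull contains $Z$, each of its connected components meets $Z$, and $V(Z')\subset V(Z)$ for $Z'\subset Z$.*
2. *The hull is covered by $C|Z|$ unit balls.*
3. *For every complex symmetric tensor $f$,*
$$\|P_Zf\|^2\le C\int_{\operatorname{dist}(z,V(Z))\le1}|f|^2d\mu. \tag{3.1}$$

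*The constant $C$ depends only on $m$.*

In particular, $V(Z)$ lies within distance $C|Z|$ of $Z$. From now on, all sets of nodes have at most $d^{m/2}$ elements.

Call $Z$ a *cluster* if any two points of $V(Z)$ are joined by a chain in $V(Z)$ with steps of length at most $\ell$. Every set of diameter at most $\ell$ is a cluster.

**Corollary 3.2.**

1. *Every $Z$ has a partition into clusters whose hulls are more than $\ell$ apart.*
2. *A unit tensor in $L_Z$ is negligible at distance at least $\ell/10$ from $V(Z)$.*
3. *If $Z=\bigcup Z_i$ and the hulls $V(Z_i)$ are at least $\ell/8$ apart, then summation $\bigoplus L_{Z_i}\to L_Z$ is an isometry up to a negligible error. In particular, $\Gamma(Z)-\sum\Gamma(Z_i)$ is negligible.*

We fix one partition as in part 1 and call its parts the clusters of $Z$. The next result shows that many nodes in one cluster are a poor investment.

**Proposition 3.3.** *The clusters with $k$ nodes can be sorted into finitely many* shapes, *so that clusters whose hulls are more than 4 apart have different shapes, and the following holds. Let $Y_k(t)$ count the shapes containing a cluster of gain at least $t$. For fixed $c>0$, uniformly in $k$ and $t\ge ck\ell$,*

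$$\mathbb EY_k(t)\le Me^{-(1/2-o(1))t}.$$

Consequently, for fixed $k$, w.h.p. all clusters with at most $k$ nodes satisfy

$$\Gamma(Z)\le(2+o(1))\log M. \tag{3.2}$$

## 4. Peaks and collision sites

A *peak* is a point with $a_1=0$, and its *height* is $a_0^2$. A *site* is a critical point of $g$ with $|a_1|^2>g/3$, and its height is $g$. At a site put

$$\cos\vartheta=a_0/\sqrt g\quad(0<\vartheta<\pi),\qquad v=a_1/|a_1|,\qquad b=a_3[v,v,v].$$

Changing the representative $\pm x$ preserves $b$, and at most replaces $\vartheta$ by $\pi-\vartheta$.

A tensor $R$ is *quiet at $x$* if $|R|\le\ell^{1/4}$ on $B(x,\ell^4)$. A peak $x$ is quiet if $A-a_0\psi_x$ is quiet at $x$. A site $x$ is quiet if $A-P_{\mathrm T_x}A$ is quiet at $x$.

The fraction of the height of a quiet site that one node can capture will be

$$h(\vartheta)=\max_{t\in\mathbb R}(\cos\vartheta+t\sin\vartheta)^2e^{-t^2}.$$

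For $\vartheta\le\pi/2$, the maximizer $t\in(0,1]$ satisfies $\cot\vartheta=(1-t^2)/t$. Then $h=e^{-t^2}/(1-t^2+t^4)$, which is strictly decreasing. Thus $h<1/2$ exactly on $(\vartheta_0,\pi-\vartheta_0)$, where

$$\cot\vartheta_0=\frac{1-w_0}{\sqrt{w_0}},\qquad 2e^{-w_0}=1-w_0+w_0^2,\qquad w_0\approx0.8386.$$

Define

$$I_m=\int_{\vartheta_0}^{\pi-\vartheta_0}\sin^{2m-1}\vartheta\,d\vartheta$$

and

$$\nu_1(u)=\frac{2M\,u^{(m-1)/2}e^{-u/2}}{(2\pi)^{(m+1)/2}},\qquad \nu_2(u)=\frac{2^{m-1}\omega_{m-1}I_m\,M\,u^{m-1/2}e^{-u}}{(2\pi)^{m+1/2}}. \tag{4.1}$$

**Lemma 4.1 (Counting).** *Let $u\asymp\ell$, let $s$ be bounded, and let $Q\subset\mathbb{RP}^m$ be measurable.*

1. *The expected number of peaks in $Q$ of height at least $u+s$ is*
$$(1+o(1))\,e^{-s/2}\nu_1(u)\,\frac{\operatorname{vol}Q}{M}.$$
2. *Fix nondegenerate intervals $J\subset\mathbb R$ and $\Theta\subset\{\sin^2\vartheta>1/3\}$, with $\Theta$ symmetric about $\pi/2$. The expected number of sites in $Q$ of height at least $2u+s$ with $b\in J$ and $\vartheta\in\Theta$ is*
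$$(1+o(1))\,e^{-s/2}\nu_2(u)\,\frac{\operatorname{vol}Q}{M}\cdot\frac{2\,\mathbb P(\mathcal N(0,6)\in J)}{I_m}\int_\Theta\sin^{2m-1}\vartheta\,d\vartheta.$$

*Both formulas remain valid if we count only quiet points of height at most $u+\sqrt u$ and $2u+\sqrt u$, respectively.*

A *pair plane* is a space $L_Z$ with $|Z|=2$, or a limit of such spaces. It is *degenerate* if its two nodes coincide. The degenerate planes at $y$ are the planes in $\mathrm T_y$ containing $\psi_y$, and $g(y)$ is their largest gain.

The next lemma is deterministic. It says that the sign of $b$ decides whether two nodes collide.

**Lemma 4.2 (Local model).** *Let $x$ be a quiet site of a tensor $A'$, of height $\Lambda^2\asymp\ell$. Consider only points and nodes within distance $\ell^4/2$ of $x$.*

1. *The maximum of $A'(y)^2$ over real $y$ is $(h(\vartheta)+o(1))\Lambda^2$, also when $y$ is restricted to $B(x,2)$. For bounded $|Z|$, we have $\|P_ZA'\|^2\le(1+o(1))\Lambda^2$.*
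2. *If a pair plane $L$ satisfies $\|P_LA'\|^2\ge(1-o(1))\Lambda^2$, its nodes are at distance $o(1)$ from $x$. No other site has height at least $(1-o(1))\Lambda^2$.*
3. *Suppose that such a plane $L$ maximizes $\|P_LA''\|$ among pair planes, where $A''-A'$ is negligible on $B(x,10)$. Fix $\delta>0$. For large $d$, the plane $L$ is degenerate if $b\le-\delta$, and nondegenerate if $b\ge\delta$.*

Finally, distant parts of the input are almost independent.

**Lemma 4.3 (Independent copies).** *There are $M^{1-o(1)}$ sets $Q_j\subset\mathbb{RP}^m$, of diameter at most $2\ell^3$ and at mutual distances at least $5\ell^2$, with the following properties.*

1. *Their total volume is $(1-o(1))M$, even after deleting all points within $2\ell$ of their boundaries.*
2. *One can couple $A$ with mutually independent copies $A_j$ of $A$ so that, w.h.p., every $A-A_j$ is negligible on the complex $\ell^2$-neighborhood of $Q_j$.*

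## 5. The probability that a best approximation exists

Call a set of $r$ nodes *nearly optimal* if its gain is within $1/d$ of the supremum. In such a set, each node has to earn a price $u$ determined by $\nu_1(u)=r$.

**Lemma 5.1 (Price of a node).** *Let $u\asymp\ell$ and $\nu_1(u)\to\infty$. Fix $0<\delta<1/10$. There is a constant $k_0$ such that w.h.p. the following holds for every $r\le\nu_1(u)$ and every nearly optimal set $Z$ of $r$ nodes.*

1. *Each cluster $Z_0$ of $Z$ has $k\le k_0$ nodes and satisfies $\Gamma(Z_0)\ge k(u-\delta)$. For every real $y$ within distance $\ell/2$ of $Z_0$,*
$$\Gamma(Z_0)\ge A(y)^2+(k-1)(u-\delta)-o(1).$$
2. *If $r=\nu_1(u)$, then at least three clusters of $Z$ are single nodes of gain at most $u+\delta$.*

Two nodes are therefore worth spending on a site if its height exceeds $2u$ and one node captures less than half of it. They collide if $b<0$. The expected number of such sites is asymptotic to $\nu_2(u)$, which leads to our main result.

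**Theorem 5.2 (Existence threshold).** *Under Assumption 1, fix $\varepsilon>0$. Uniformly in $1\le r\le d^{m/2-\varepsilon}$,*

$$\mathbb P(A\text{ has a best rank-}r\text{ approximation})=\exp\Big(-c_m\,\frac{r^2\sqrt{\log d}}{d^{m/2}}\Big)+o(1),$$

*where*

$$c_m=2^{m-2}\sqrt{\pi m}\;\frac{\omega_{m-1}}{\omega_m}\,I_m. \tag{5.1}$$

**Corollary 5.3.** *If $d^{m/4}(\log d)^{-1/4}\ll r\le d^{m/2-\varepsilon}$, then w.h.p. $\max_i|\lambda_i|\to\infty$ along every minimizing sequence of (LRA).*

Indeed, a subsequence with bounded weights would accumulate at a solution.

## 6. The condition number of best approximations

Polynomially below the threshold, the optimal terms are almost orthogonal. The condition number is then determined by the flattest peak that the approximation uses.

**Theorem 6.1 (Condition number).** *Under Assumption 1, let $r=d^{\alpha m/2+o(1)}$ with $0\le\alpha<1/2$. Then w.h.p. (LRA) has a solution, and at every solution all singular values of $\mathrm D\Phi$ are $1+o(1)$. The condition number (1.1) satisfies*

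$$\frac1\kappa\longrightarrow\max\Big\{0,\ 1-\sqrt{\frac{2\alpha}{1-\alpha}}\Big\}\qquad\text{in probability}.$$

## Appendix A. Proofs of the technical results

### A.1. Proofs for Section 3

*Proof of Proposition 3.1.* Put $d'=\lfloor d/(2m)\rfloor$. Define $\rho(z)=\|P_Z\psi_z\|^2$ using tensors of order $d'$ in place of $d$. Then $\rho=1$ on $Z$, and $\rho$ increases with $Z$. Taking the trace of the projection gives $\int\rho\,d\mu\le C|Z|$. The function $\sqrt\rho$ is 1-Lipschitz, because $2(1-\cos^{d'}\theta)\le d\theta^2$.

The compact semialgebraic set $\{\rho\ge1/2\}$ has finitely many components. Let $V=V(Z)$ be the union of those that meet $Z$. This gives part 1.

Take a maximal 1-separated subset of $V$. The balls of radius $1/5$ around its points are disjoint, and $\rho\ge1/4$ on them. The subset therefore has at most $C|Z|$ points, which proves part 2.

Let $p_1,p_2,\dots$ be an orthonormal basis of the forms of degree $d'$ vanishing on $Z$. This space is nonzero for large $d$, and $1-\rho=\sum|p_i|^2$. Hence $\log(1-\rho)+d'\log|z|^2$ is plurisubharmonic. Define

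$$\varphi=\begin{cases}m\log(1-\rho)&\text{on }V,\\ m\max\{\log(1-\rho),-\log2\}&\text{off }V.\end{cases}$$

The first formula holds throughout a neighborhood of $V$ that avoids the other components of $\{\rho\ge1/2\}$. Since $md'\le d/2$, the weight $\varphi$ is admissible in (2.5). Moreover, $\varphi\le0$ everywhere and $e^{-\varphi}\le2^m$ off $V$.

Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C$, equal to 1 near $V$ and supported in its unit neighborhood. By (2.5), there is a solution of $\bar\partial\xi=f\bar\partial\chi$ with

$$\int|\xi|^2d\mu\le\int|\xi|^2e^{-\varphi}d\mu\le C\int_{\operatorname{dist}(z,V)\le1}|f|^2d\mu.$$

The section $\tilde f=\chi f-\xi$ is holomorphic, so it is a form of degree $d$, and $\xi$ is continuous.

Near a node $x$, we have $e^{-\varphi}\ge c_Z\operatorname{dist}(z,x)^{-2m}$ for some $c_Z>0$. This function is not integrable, so $\xi(x)=0$. Thus $\tilde f=f$ on $Z$, and

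$$\|P_Zf\|=\|P_Z\tilde f\|\le\|\tilde f\|.$$

This proves (3.1). ∎

*Proof of Corollary 3.2.* Start with singletons, and repeatedly merge two clusters whose hulls are at most $\ell$ apart. Their union is a cluster, since its hull contains both old hulls and every component contains a node. This proves part 1.

For a unit $f\in L_Z$, we have $|f(z)|\le\|P_Z\psi_z\|$. So part 2 follows from (2.1) and (3.1). Applying (3.1) once more shows that $\|P_{Z_i}P_{Z_j}\|$ is negligible for $i\ne j$. There are only polynomially many pairs, which proves part 3. ∎

*Proof of Proposition 3.3.* Fix a maximal 1-separated net in $\mathbb{CP}^m$. The shape of $Z$ is the set of net points within distance 2 of $V(Z)$. It has at most $Ck$ points and is connected by steps of length at most $\ell+4$. It also contains one of the $O(M)$ net points within distance 2 of $\mathbb{RP}^m$.

The graph of such steps has degree $O(\ell^{2m})$. Encoding a shape by a depth-first walk shows that there are at most $M\ell^{Ck}$ shapes.

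Let $F(A)$ be the supremum of $\|P_ZA\|$ over clusters of size $k$ with a given shape. This function is 1-Lipschitz. The unit balls around the points of the shape cover the domain of integration in (3.1). Since $\mathbb E|A(z)|^2=1$, it follows that $\mathbb EF^2\le Ck$. Gaussian concentration gives

$$\mathbb EY_k(t)\le M\ell^{Ck}\exp\big(-\tfrac12(\sqrt t-C\sqrt k)^2\big).$$

As $k\le t/(c\ell)$, the right side is $Me^{-(1/2-o(1))t}$. ∎

### A.2. Proofs for Section 4

We first record that a standard Gaussian element $R$ of any linear subspace satisfies

$$\mathbb P\Big(\sup_{B(x,\ell^4)}|R|>\tfrac12\ell^{1/4}\Big)\le\ell^Ce^{-c\sqrt\ell}=o(1). \tag{A.1}$$

Indeed, the supremum on a unit ball is 1-Lipschitz and has bounded mean by (2.1), and $\ell^C$ unit balls cover $B(x,\ell^4)$.

*Proof of Lemma 4.1.* Apply (2.4) to $F=a_1$ and condition on $a_0$. As $|a_0|\to\infty$, the ratio $|\det(a_2-a_0\mathbf 1)|/|a_0|^m$ tends to 1 in $L^2$. The expected number of peaks per unit volume is therefore asymptotic to

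$$(2\pi)^{-m/2}\,\mathbb E\big[|a_0|^m1_{\{a_0^2\ge u+s\}}\big].$$

This gives part 1.

Next take $F=a_2a_1$, and condition on $a_0$, on $a_1$ and on $a_2a_1=0$. Write $g=\Lambda^2$. In the last formula of (2.2), we have $K\succeq c\Lambda^2\mathbf 1$, while the other terms are $O(\Lambda)$ in every $L^p$. Thus $|\det\nabla F|/\det K\to1$ in $L^2$.

The conditional density of $F$ at zero is $(2\pi)^{-m/2}(\det K)^{-1/2}$, and $\det K\sim2|a_1|^{2m}$. The conditioning does not affect $a_3$. In polar coordinates for $(a_0,a_1)$, the expected number of sites per unit volume is therefore asymptotic to

$$\frac{\sqrt2\,\omega_{m-1}}{(2\pi)^{m+1/2}}\ \mathbb P(\mathcal N(0,6)\in J)\int_\Theta\sin^{2m-1}\vartheta\,d\vartheta\int_{\sqrt{2u+s}}^\infty\Lambda^{2m}e^{-\Lambda^2/2}d\Lambda.$$

The last integral is asymptotic to $(2u)^{m-1/2}e^{-u-s/2}$. This gives part 2.

The upper bounds on the heights remove a fraction $o(1)$ of the integrals. Under either conditioning, the remainder that defines quietness is standard Gaussian in a subspace. By (A.1) and the $L^2$ convergence, points that are not quiet also contribute a fraction $o(1)$. ∎

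*Proof of Lemma 4.2.* It suffices to argue along subsequences on which $\vartheta$ converges. Use the symmetry to fix $x$ and $v$, and write $A'=T+R$ with $T\in\mathrm T_x$. Quietness and (3.1) give $\|P_ZR\|=o(\Lambda)$ for bounded $|Z|$. Also, locally uniformly in complex $y,y'$,

$$\Lambda^{-1}A'(x+y/\sqrt d)\to\hat T(y):=\cos\vartheta+\sin\vartheta\,v^Ty,\qquad (1+y^Ty'/d)^d\to e^{y^Ty'}. \tag{A.2}$$

Together with (2.3), this proves part 1.

Put $\Psi_y=(x+y/\sqrt d)^{\otimes d}$. A pair plane with nodes $y\pm\sqrt s\,w$ has the basis

$$E_0=\tfrac12(\Psi_{y+\sqrt sw}+\Psi_{y-\sqrt sw}),\qquad E_1=\tfrac1{2\sqrt s}(\Psi_{y+\sqrt sw}-\Psi_{y-\sqrt sw}).$$

These tensors are entire in $(y,w,s)$, and $s=0$ gives the degenerate planes. By (A.2), their Gram matrix and their inner products with $A'/\Lambda$ converge with all derivatives. In the limit, $\Psi_y$ becomes the function $z\mapsto e^{y^Tz}$ in the Fock space, the Hilbert space with reproducing kernel $e^{y^Ty'}$. The normalized gain becomes $1-\operatorname{dist}(\hat T,L)^2$.

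Suppose that a pair plane has normalized gain $1-o(1)$. If both nodes move infinitely far from $x$, this gain tends to zero by (2.3) and (3.1). If just one does, it is at most $h(\vartheta)+o(1)$, and $h(\vartheta)<1$. So both nodes stay bounded, and a limiting plane contains $\hat T$. Since $\hat T$ is a polynomial of degree exactly one, linear independence of exponential polynomials forces $y=0$, $s=0$ and $w\parallel v$. This proves the first assertion of part 2.

Use coordinates $q=(y,w',s)$, where $w=v+w'$ and $w'\perp v$. In the limit, the variation of $\cos\vartheta\,E_0+\sin\vartheta\,E_1$ at $q=0$ is

$$\cos\vartheta\Big(\dot y^Tz+\frac{\dot s}2(v^Tz)^2\Big)+\sin\vartheta\Big(\dot w^Tz+(\dot y^Tz)(v^Tz)+\frac{\dot s}6(v^Tz)^3\Big).$$

Suppose that it lies in $\operatorname{span}(1,v^Tz)$. Its cubic, quadratic and linear terms then give, in turn, $\dot s=0$, $\dot y=0$ and $\dot w=0$. Thus the limiting gain has a nondegenerate maximum at 0.

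Consequently, on a fixed small ball around 0, the Hessian of the gain of $A'$ lies between $-C\Lambda^2\mathbf 1$ and $-c\Lambda^2\mathbf 1$. The first variation of the gain at 0 is $2\langle R,a_0\dot E_0+|a_1|\dot E_1\rangle$. Since $a_2v=0$, its gradient there is

$$(0,\ 0,\ |a_1|\,b/3). \tag{A.3}$$

Another site of height at least $(1-o(1))\Lambda^2$ would give a second critical point of the gain restricted to $s=0$ in this ball. Strict concavity excludes this, which completes part 2.

For part 3, let $G$ be the gain function of $A''$. By Cauchy's estimates, the Hessian bounds and (A.3) hold for $G$ up to negligible errors. Let $q$ be the coordinates of $L$. Suppose that either $b\le-\delta$ and $s>0$, or $b\ge\delta$ and $s=0$.

In both cases, optimality gives $\langle\nabla G(q),q\rangle=0$. By (A.3), $\langle\nabla G(0),q\rangle$ is at most a negligible multiple of $|q|$. Since

$$c\Lambda^2|q|^2\le\langle\nabla G(0)-\nabla G(q),q\rangle,$$

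the vector $q$ is negligible. Hence $\partial_sG(q)=|a_1|b/3+o(1)$. But optimality requires $\partial_sG(q)=0$ in the first case and $\partial_sG(q)\le0$ in the second. Both are impossible. ∎

*Proof of Lemma 4.3.* Take the Voronoi cells of a maximal $\ell^3$-separated subset of $\mathbb{RP}^m$. Obtain $Q_j$ by deleting the points within $5\ell^2$ of another cell. Each cell contains a ball of radius $\ell^3/2$, has diameter at most $2\ell^3$, and has boundedly many walls. So the deleted fraction is $O(1/\ell)$, also after the further deletion in part 1.

The complex $2\ell^2$-neighborhoods $\tilde Q_j$ are disjoint. Define operators on real tensors by

$$\langle\mathsf C_jf,f\rangle=\int_{\tilde Q_j}|f|^2d\mu.$$

Then $\sum\mathsf C_j\preceq\mathbf 1$. We can thus write $A=G_0+\sum_jG_j$ with independent centered Gaussians, where $G_j$ has covariance $\mathsf C_j$ for $j\ge1$. Put $A_j=G_j+G_j'$, using further independent Gaussians $G_j'$ of covariance $\mathbf 1-\mathsf C_j$. The $A_j$ are independent and standard.

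The difference $A-A_j$ has covariance $2(\mathbf 1-\mathsf C_j)$. Hence

$$\mathbb E|(A-A_j)(z)|^2=\int_{\mathbb{CP}^m\setminus\tilde Q_j}\big(|\psi_z|^2+|\psi_{\bar z}|^2\big)d\mu.$$

This is negligible within distance $\ell^2+1$ of $Q_j$. Markov's inequality and (2.1) give part 2. ∎

### A.3. Proofs for Section 5

*Proof of Lemma 5.1.* We first count peaks. Near a quiet peak of height $\asymp\ell$, the function $A/a_0$ converges to $e^{-|y|^2/2}$ with its derivatives. Farther away, it is controlled by (2.1) and quietness. So there is no other peak of asymptotically equal height within distance $\ell^4$.

By Lemma 4.1, independence and Chebyshev's inequality, w.h.p. there are $(1+o(1))e^{-s/2}\nu_1(u)$ indices $j$ for which $A_j$ has a quiet peak in $Q_j$ of height in $[u+s,u+\sqrt u]$. Maximizing $A^2$ on a real unit ball around such a peak gives a peak of $A$, of the same height up to a negligible error. This has two consequences, each valid w.h.p.

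- **(a)** There are at least $\nu_1(u)$ points, pairwise more than $\ell^2$ apart, at which $A^2\ge u-\delta/2$. Call them *spare points*.
- **(b)** The number of peaks of $A$ of height at least $u+\delta$ is $(1+o(1))e^{-\delta/2}\nu_1(u)$.

For (b), the lower bound just obtained matches the expectation in Lemma 4.1. A nonnegative variable that is w.h.p. at least $1-o(1)$ times its mean is also w.h.p. at most $1+o(1)$ times its mean.

Say that a cluster *blocks* the spare points within distance $\ell$ of its hull. Suppose that a cluster of size $k$ blocks $p\ge2$ points. Its hull then crosses each of $p$ disjoint balls of radius $\ell^2/2$ by steps of length at most $\ell$. Proposition 3.1(2) gives $cp\ell\le Ck$. So, for large $d$, every cluster of size $k$ blocks at most $k$ points.

Remove a cluster $Z_0$ of size $k$ from $Z$. The remaining clusters block at most $r-k$ spare points, so we can replace $Z_0$ by $k$ unblocked ones. Corollary 3.2 and near optimality give $\Gamma(Z_0)\ge k(u-\delta)$. Replacing it by $y$ and $k-1$ spare points, not blocked by $y$ either, gives the other inequality. For a sufficiently large constant $k_0$, Proposition 3.3 gives

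$$\sum_{k>k_0}\mathbb EY_k(k(u-1))\to0.$$

This proves part 1.

Now let $r=\nu_1(u)=Me^{-(1/2+o(1))u}$. Then

$$\sum_{2\le k\le\max(k_0,2)}k\,\mathbb EY_k(k(u-1))\le Me^{-(1-o(1))u}=o(r). \tag{A.4}$$

So w.h.p. all but $o(r)$ nodes form singleton clusters.

For each singleton $\{x\}$ of gain above $u+\delta$, maximize $A^2$ on the real ball of radius $\ell/4$ around $x$. An interior maximizer is a peak counted in (b), and distinct singletons give distinct peaks. A boundary maximizer $y$ gives a cluster $\{x,y\}$ of gain at least $2u$. Distinct singletons give distinct shapes, so by (A.4) this occurs $o(r)$ times.

At least $(1-e^{-\delta/2}-o(1))r$ singletons therefore have gain at most $u+\delta$. This proves part 2. ∎

*Proof of Theorem 5.2.* Passing to subsequences, we may assume that

$$r^2d^{-m/2}\sqrt\ell\to\tau\in[0,\infty].$$

Suppose first that $\tau>0$, and let $u$ be the largest solution of $\nu_1(u)=r$. Then $u=2\log(M/r)+O(\log\ell)\asymp\ell$. From (4.1),

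$$\nu_2(u)=2^{m-3}\sqrt{2\pi}\,\omega_{m-1}I_m\,\frac{r^2\sqrt u}{M}.$$

If $\tau<\infty$, then $u\sim\log M\sim m\ell/2$. Hence $\nu_2(u)\to c_m\tau$, and this also holds for $\tau=\infty$. Fix a small $\delta>0$, and work on the events of Lemmas 4.3 and 5.1.

**Step 1: a suitable site prevents existence.** Call a quiet site *forcing* if its height $\Lambda^2$ and its parameters satisfy

$$2u+3\delta\le\Lambda^2\le2u+\sqrt u,\qquad h(\vartheta)\le\tfrac12-\delta,\qquad b\le-\delta.$$

Suppose that some $A_j$ has a forcing site $x\in Q_j$, and that a set $Z$ of $r$ nodes is optimal for $A$.

The hull of each cluster of $Z$ has diameter $O(\ell)$. If its distance from $x$ were between $\ell/4$ and $\ell^{3/2}$, then (2.3), (3.1) and quietness would bound its gain by $O(\sqrt\ell)$. This contradicts Lemma 5.1. So at most one cluster $Z_0$ has its hull within $\ell/4$ of $x$, and all other hulls are farther than $\ell^{3/2}$. Put $k=|Z_0|$, with $k=0$ if there is no such cluster.

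There are pairs of distinct nodes near $x$ with gain at least $\Lambda^2-o(1)$. We use them, and the singletons of Lemma 5.1(2), to rule out three cases.

- If $k=0$, replace two such singletons by a pair near $x$. The gain increases by at least $\delta-o(1)$.
- If $k=1$, then $\Gamma(Z_0)\le(1/2-\delta+o(1))\Lambda^2$ by Lemma 4.2. Replacing $Z_0$ and one other such singleton by a pair increases the gain.
- If $k\ge3$, then $\Gamma(Z_0)\le(2+o(1))u$ by Lemma 4.2, contrary to Lemma 5.1.

Thus $k=2$. Let $S'$ be the sum of the terms of $P_ZA$ whose nodes lie outside $Z_0$. By Corollary 3.2, it is negligible within distance $\ell^{3/2}/2$ of $x$. By optimality, $L_{Z_0}$ maximizes $\|P_L(A-S')\|$ among pair planes. In particular, its gain for $A_j$ is at least $\Lambda^2-o(1)$. Lemma 4.2(3), with $A'=A_j$ and $A''=A-S'$, says that this plane is degenerate. This is a contradiction.

By Lemma 4.2(2), each $A_j$ has at most one forcing site in $Q_j$. The probability $p_j$ that it has one is therefore the expectation computed in Lemma 4.1. By independence,

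$$\mathbb P(\text{a solution exists})\le\exp\Big(-\sum_jp_j\Big)+o(1).$$

Letting $d\to\infty$ and then $\delta\to0$ bounds the limit superior by $e^{-c_m\tau}$. This settles the case $\tau=\infty$.

**Step 2: nonexistence produces a site.** Let $0<\tau<\infty$. This step uses only $r\le\nu_1(u)$. Call a site a *candidate* if

$$\Lambda^2\ge2u-3\delta,\qquad h(\vartheta)\le\tfrac12+\delta,\qquad b\le\delta.$$

Since $\nu_2(u)=O(1)$, Lemma 4.1 shows that the following statements hold w.h.p.

- All sites of $A$ of height at least $2u-1$ are quiet.
- For every $j$, all such sites of $A_j$ in $Q_j$ are quiet.
- Every candidate of $A$ lies in some $Q_j$, at distance at least $2\ell$ from its boundary.

Since $u\sim\log M$, (3.2) and Lemma 5.1 also show that all clusters of a nearly optimal set have at most two nodes.

Suppose that no solution exists, and take a maximizing sequence of node sets. Along a subsequence, the pattern of clusters is constant, and the nodes and the spans of the clusters converge. Some two-node cluster must collapse, since otherwise the limit would be an optimal set. Let $x_0$ be its limiting node and $L$ its degenerate limiting plane. Lemma 5.1 gives

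$$\|P_LA\|^2\ge2u-2\delta,\qquad A(y)^2\le\|P_LA\|^2-u+\delta+o(1) \tag{A.5}$$

for all real $y$ within $\ell/3$ of $x_0$.

Let $S'$ be the limit of the sum of the terms belonging to the other clusters. It is negligible on $B(x_0,\ell/2)$. As the sequence is maximizing, $L$ maximizes $\|P_L(A-S')\|$ among pair planes.

First put $A'=A$. Maximize its function $g$ on the real ball of radius $\ell/4$ around $x_0$. Let $x$ be a maximizer, and write $g(x)=\Lambda^2$. If $x$ were on the boundary, pairs near $x_0$ and $x$ would form a four-node cluster of gain at least $(4-o(1))u$. This is excluded by (3.2), so $x$ is a critical point. By (A.5) and (3.2),

$$2u-3\delta\le\Lambda^2\le(2+o(1))u,\qquad |a_1|^2\ge u-2\delta.$$

Thus $x$ is a site, and it is quiet. Lemma 4.2(2) gives $\operatorname{dist}(x,x_0)=o(1)$. Part 1 of that lemma and (A.5) give $h(\vartheta)\le1/2+o(1)$. Part 3 gives $b<\delta$. Hence $x$ is a candidate of $A$.

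It follows that $x_0$ lies in some $Q_j$, at distance at least $\ell$ from its boundary. Since $A-A_j$ is negligible there, the preceding argument also applies to $A'=A_j$. It produces a candidate of $A_j$ in $Q_j$.

Let $e_j$ be the expected number of these candidates. Then

$$\mathbb P(\text{a solution exists})\ge\prod_j(1-e_j)-o(1).$$

By Lemma 4.1, $\max_je_j\to0$, and $\sum e_j$ tends to $c_m\tau$ as $d\to\infty$ and then $\delta\to0$. This matches Step 1.

Finally, let $\tau=0$. Apply Step 2 with the level $u$ of a larger rank whose parameter is $\tau'>0$. The limit inferior of the probability is at least $e^{-c_m\tau'}$. Letting $\tau'\to0$ completes the proof. ∎

### A.4. Proofs for Section 6

*Proof of Theorem 6.1.* Let $u$ be the largest solution of $\nu_1(u)=\max(r,\ell)$. Then

$$u=(2(1-\alpha)+o(1))\log M.$$

Since $\alpha<1/2$, Lemma 5.1 and (3.2) show that w.h.p. every cluster of every nearly optimal set is a singleton. The nodes of a maximizing sequence thus stay more than $\ell$ apart, and a solution exists.

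Let $S=\sum\lambda_i\psi_{x_i}$ be any solution. Each $\mathrm T_{x_i}$ is a limit of spans of $m+1$ nodes near $x_i$. By the estimates of Corollary 3.2, these spaces are orthogonal up to negligible errors. So $\mathrm D\Phi$ is an isometry up to a negligible error.

Near $x_i$, the residual $\eta$ differs negligibly from $A-\lambda_i\psi_{x_i}$. Since $\eta\perp\mathrm T_{x_i}$, the difference $\lambda_i-a_0(x_i)$ is negligible, and $\lambda_i^2\ge u-1$.

Move the nodes with velocities $y_i$ and the weights with velocities $\dot\lambda_i$. Up to negligible errors in the quadratic forms,

$$\|\dot S\|^2=\sum_i\big(\dot\lambda_i^2+\lambda_i^2|y_i|^2\big),\qquad \langle W_\eta\dot S,\dot S\rangle=\langle\eta,\ddot S\rangle=\sum_i\lambda_i\,a_2(x_i)[y_i,y_i].$$

As $H_\eta\succeq0$, formula (1.1) gives

$$\frac1\kappa=1-\gamma_*+o(1),\qquad \gamma_*=\max\Big\{0,\ \max_i\lambda_{\max}\big(a_2(x_i)/a_0(x_i)\big)\Big\},$$

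and $\gamma_*\le1+o(1)$.

For a second upper bound, suppose that $\gamma_*>0$. Let three collinear nodes converge to the maximizing node along the maximizing eigenvector. Their limiting gain is at least $(1-o(1))(1+\gamma_*^2/2)u$. By (3.2),

$$(1-\alpha)(1+\gamma_*^2/2)\le1+o(1).$$

Therefore $\gamma_*\le\min\{1,\sqrt{2\alpha/(1-\alpha)}\}+o(1)$. This finishes the case $\alpha=0$.

Now let $\alpha>0$, and fix a positive $\gamma$ below this minimum. Choose $\delta'>0$ with

$$\beta:=(1+\delta')(1-\alpha)(1+\gamma^2/2)<1.$$

Pick a point $z_j$ in each $Q_j$. Let $T_j$ be the tensor whose expansion at $z_j$ is $\lambda(1+\gamma y_1^2/2)$, where $\lambda^2=(1+\delta')u$.

The component of $A_j$ along $T_j$ lies within 1 of $\|T_j\|$ with probability $M^{-\beta+o(1)}$. Independently, the orthogonal component satisfies the bound in (A.1) w.h.p. There are $M^{1-o(1)}$ independent trials. Hence w.h.p. $A_j-T_j$ is quiet at $z_j$ for some $j$.

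Near this $z_j$, the function $|A|/\lambda$ converges to

$$(1+\gamma y_1^2/2)\,e^{-|y|^2/2},$$

and (2.3) and quietness control it on the rest of the ball of radius $\ell$. Since $\gamma<1$, this profile has its unique maximum at 0.

Some node $x_i$ lies within $\ell/4$ of $z_j$. Otherwise, replacing a singleton from Lemma 5.1(2) by $z_j$ would increase the gain. Lemma 5.1(1) gives $A(x_i)^2\ge A(z_j)^2-o(1)$, so $\operatorname{dist}(x_i,z_j)=o(1)$.

By Cauchy's estimates, the largest eigenvalue of $a_2(x_i)/a_0(x_i)$ is $\gamma+o(1)$. Thus $\gamma_*\ge\gamma-o(1)$ w.h.p. Letting $\gamma$ increase to the upper bound completes the proof. ∎
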